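\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\pical}{\pi_{\mathrm{cal}}}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}

\title{Regret of Value-Incentivized Preference Optimization:\\
A Short Proof by a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value-incentivized preference optimization (VPO) explores in online
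reinforcement learning from human feedback (RLHF) by favoring reward models
with a high optimal value. Its main guarantee, due to \citet{cen2025}, is a
regret bound of order $\exp(2C+C/\beta)\sqrt{\kappa dT}$ for linear rewards.
The original proof goes through feature covariance matrices and the elliptical
potential lemma.

We give a short, self-contained proof that uses no matrices. After one
likelihood estimate, it completes a square for each pair of responses and sums
a telescoping series. The resulting inequality holds for every regularization
weight and involves the dimension only through a covering number. It recovers
the original guarantee at the original weight. At a retuned weight, it improves
the factor $\exp(2C)$ to $\exp(C)$ and gives the rate $\sqrt{dT}$ with the cost
of covering included.
\end{abstract}

\section{Introduction}

In online RLHF, a policy generates the responses that are compared, and these
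comparisons are then used to improve the policy. A response that the policy
wrongly dislikes is seldom generated, so the mistake can persist. VPO
\citep{cen2025} counters this by adding to the log-likelihood of a reward model
a multiple of the best value attainable under that model.

The difficulty in analyzing VPO comes from a mismatch between two
distributions. The value of a reward model is measured against a fixed
\emph{calibration policy}. The regret therefore depends on the reward error on
pairs with one response from the current policy and one from the calibration
policy. In the data, however, both responses come from the same past policy.
\citet{cen2025} bridge the two in stages: an elliptical potential argument
passes from the current policy to the past ones, and a change of measure then
removes the calibration policy. This suggests the following question.
\begin{center}
\emph{Can the two distributions be compared directly, one pair of responses at
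a time,\\ without weakening the regret bound?}
\end{center}

\subsection{Our contributions}

We show that they can.
\begin{itemize}
\item[\textbf{(i)}] We reprove the online regret theorem of
\citet[Theorem~1]{cen2025} with one lemma and two short steps. The new
ingredient is the pointwise inequality \eqref{eq:key}, in which the normalizing
constant of the policy cancels. The covariance matrices, the elliptical
potential lemma \citep{abbasi2011}, the division of the rounds into two groups
and the two auxiliary tuning parameters of the original proof are no longer
needed. The only probabilistic result we quote is Ville's maximal inequality.

\item[\textbf{(ii)}] The shorter proof gives a stronger result. The original
argument pays for the dimension twice, in the potential and in the size of the
reward class. Ours pays only for the size of the class, and it applies to
nonlinear classes as well.
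\end{itemize}
The offline theorem of \citet{cen2025} is a separate result and is not treated
here.

\subsection{Related work}

\paragraph{Reward-biased estimation.}
Biasing the likelihood toward high values goes back to \citet{kumar1982}. The
analysis of VPO follows \citet{liu2023}, and the guarantee also appears in the
monograph of \citet[Theorem~7.12]{chen2026}. We keep the opening move of
\citet{liu2023} and \citet{cen2025}, which compares the objective at the iterate
with its value at the true reward. Like them, we control the likelihood through
the square root of the likelihood ratio, a standard technique
\citep[see][]{zhang2006}. \citet{li2025} show that VPO can have linear regret
over a horizon exponential in $1/\beta$. They analyze a modified algorithm for
multi-armed bandits by counting comparisons pair by pair.

\paragraph{Coverability.}
The scalar potential in our Step~2 is a version of the per-state-action
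potential of \citet[Lemma~4]{xie2023}. The closest earlier result in RLHF is the
coverability guarantee for exploratory preference optimization \citep{xie2025}.
That algorithm draws its second response from the policy that also defines its
bonus, so the mismatch described above does not arise. For VPO, changing measure
first and then bounding coverability by the density ratio to the reference
policy costs the factor $\exp(2C/\beta)$ twice. Inequality \eqref{eq:key} pays
it once, which is what the exponent in the theorem requires.

\paragraph{Fast rates under KL regularization.}
\citet{zhao2024,zhao2025} exploit the fact that the regularized sub-optimality
is quadratic in the reward error. \citet{wu2025} combine this with bounded
density ratios to obtain logarithmic regret for greedy sampling, and
\citet{kim2026} prove fast convergence of batched on-policy preference learning.
These results concern other algorithms. Our Step~3, a refinement for infinite
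classes, borrows the quadratic bound and its combination with density ratios.

\section{Preliminaries}

Prompts $x$ are drawn from a distribution $\rho$. A policy $\pi(\cdot|x)$ is a
distribution on a countable set of responses, and $\EE_\pi$ denotes expectation
over $x\sim\rho$ and $y\sim\pi(\cdot|x)$. We fix a reference policy $\piref$ and
a calibration policy $\pical$ with
\[
\kappa\coloneqq\sup_{x,y}\frac{\pical(y|x)}{\piref(y|x)}<\infty .
\]
Responses always range over the support of $\piref(\cdot|x)$.

\paragraph{Preference model.}
Given $(x,y,y')$, the oracle prefers $y$ with probability
$\sigma(r^\star(x,y)-r^\star(x,y'))$, where $\sigma(u)=1/(1+e^{-u})$ and
$r^\star$ is the true reward \citep{bradley1952}. For a dataset $\cD$ of triples
$(x,y_+,y_-)$ in which $y_+$ was preferred, the negative log-likelihood of a
reward $r$ is
\[
\ell(r,\cD)=-\sum_{(x,y_+,y_-)\in\cD}\log\sigma\big(r(x,y_+)-r(x,y_-)\big).
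\]

\paragraph{Regularized value.}
For $\beta>0$, let $J(r,\pi)=\EE_\pi[r-\beta\log(\pi/\piref)]$ and
$J^\star(r)=\max_\pi J(r,\pi)$. Put
$Z(r,x)=\sum_y\piref(y|x)e^{r(x,y)/\beta}$. The maximizer and the maximum are
\begin{equation}\label{eq:gibbs}
\pi_r(y|x)=\frac{\piref(y|x)\,e^{r(x,y)/\beta}}{Z(r,x)},
\qquad
J^\star(r)=\beta\,\EE_{x\sim\rho}\log Z(r,x),
\end{equation}
because $J(r,\pi)=\beta\,\EE_{x\sim\rho}\big[\log Z(r,x)-
\mathsf{KL}(\pi(\cdot|x)\,\|\,\pi_r(\cdot|x))\big]$. The ratio
$\pi_r(y|x)/\pi_r(y'|x)$ does not involve $Z$. This fact underlies direct
preference optimization \citep{rafailov2023}, and it also drives our proof.

\section{Online VPO: Algorithm and Theory}

\subsection{The algorithm and its known guarantee}

We work under the assumptions of \citet{cen2025}.

\begin{assumption}[Calibrated linear reward]\label{as:main}
Rewards have the form $r_\theta(x,y)=\langle\phi(x,y),\theta\rangle$ with
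$\|\phi(x,y)\|_2\le1$. The true reward is $r^\star=r_{\theta^\star}$, where
$\|\theta^\star\|_2\le C$ and
\[
\theta^\star\in\Theta\coloneqq
\big\{\theta\in\mathbb{R}^d:\ \EE_{\pical}[r_\theta]=0\big\}.
\]
\end{assumption}

Fix a horizon $T\ge3$, a weight $\alpha>0$, and a class
$\Theta_0\subseteq\{\theta\in\Theta:\|\theta\|_2\le C\}$ containing
$\theta^\star$. Starting from $\cD^{(0)}=\emptyset$, round $t=1,\dots,T$ of VPO
has two parts.
\begin{enumerate}
\item \textbf{Update.} Choose
\begin{equation}\label{eq:vpo}
\theta^{(t)}\in\argmin_{\theta\in\Theta_0}
\big\{\ell(r_\theta,\cD^{(t-1)})-\alpha J^\star(r_\theta)\big\},
\end{equation}
and set $r^{(t)}=r_{\theta^{(t)}}$ and $\pi^{(t)}=\pi_{r^{(t)}}$.
\item \textbf{Query.} Draw a fresh prompt from $\rho$ and two independent
responses from $\pi^{(t)}$. Add the oracle's comparison to $\cD^{(t-1)}$ to form
$\cD^{(t)}$.
\end{enumerate}
\citet{cen2025} assume that the iterates satisfy $\|\theta^{(t)}\|_2\le C$
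instead of imposing this as a constraint. Such iterates satisfy \eqref{eq:vpo}
when $\Theta_0$ is the part of their class that lies in the ball, so that
setting is included.

Define $\Reg=\sum_{t=1}^T[J^\star(r^\star)-J(r^\star,\pi^{(t)})]$ and
\[
B=e^{2C+C/\beta}\sqrt{\kappa dT},
\qquad
\alpha_0=e^{-2C-C/\beta}\sqrt{\frac{T}{\kappa\min\{d\log T,\,T\}}}.
\]
Theorem~1 of \citet{cen2025} states that $\Reg\le\Ot(B)$ with probability
$1-\delta$ when $\alpha=\alpha_0$. It is proved there for a finite class
$\mathcal{R}$. The final bound of that proof contains the term
$2T\log(|\mathcal{R}|/\delta)/\alpha$, so its $\Ot$ includes a factor
$\log(|\mathcal{R}|/\delta)$. Infinite classes are referred to a covering
argument, which turns this factor into one of order $d$. We display the size of
the class throughout: from now on, $\Ot$ hides only absolute constants and
powers of $\log T$, $\log(2+C)$ and $\log(2/\delta)$.

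\subsection{Theoretical analysis}

Let $N$ be the smallest size of a subset of $\Theta_0$ that comes within
distance $1/T$ of every point of $\Theta_0$. Comparing volumes for a maximal
$1/T$-separated subset gives $N\le\min\{|\Theta_0|,(1+2CT)^d\}$. Our main result
is the following inequality, proved in Appendix~\ref{sec:pf_main}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, for any $\alpha>0$ and $\delta\in(0,1)$, with
probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Reg\le\alpha W+L\cdot\min\Big\{\frac{T}{\alpha},\,M\Big\},
\end{equation}
where
\[
W=16\kappa e^{2C+2C/\beta}\log(1+T),\qquad
L=2\log\frac{N}{\delta}+4,\qquad
M=\frac{16}{\beta}e^{2C+4C/\beta}(1+\log T).
\]
\end{theorem}

Since $1\le\min\{d\log T,T\}\le d\log T$, we have $\alpha_0W\le16B\log(1+T)$ and
$T/\alpha_0\le B\sqrt{\log T}$. Also $L=\Ot(d)$ for every class. Substituting
these into \eqref{eq:main} gives the next statement.

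\begin{corollary}\label{cor:main}
Under Assumption~\ref{as:main}, each of the following holds with probability at
least $1-\delta$.
\begin{itemize}
\item[\textup{(a)}] If $\alpha=\alpha_0$, then
\[
\Reg\le e^{2C+C/\beta}\sqrt{\kappa dT}\,
\Big[16\log(1+T)+\Big(2\log\frac{N}{\delta}+4\Big)\sqrt{\log T}\Big].
\]
\item[\textup{(b)}] If $\alpha=\alpha_0$, then whatever the size of $\Theta_0$,
\[
\Reg\le\Ot\Big(e^{2C+C/\beta}\sqrt{\kappa dT}
+\frac{d}{\beta}e^{2C+4C/\beta}\Big).
\]
\item[\textup{(c)}] If $\alpha=\sqrt{TL/W}$, then whatever the size of
$\Theta_0$,
\[
\Reg\le8e^{C+C/\beta}\sqrt{\kappa TL\log(1+T)}
=\Ot\big(e^{C+C/\beta}\sqrt{\kappa dT}\big).
\]
\end{itemize}
\end{corollary}

Part (a) is the theorem of \citet{cen2025}, for finite and infinite classes. It
has the same algorithm, the same weight, and the same dependence on
$C,\beta,\kappa,d,T$ and the size of the class. Parts (b) and (c) go further by
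removing the factor $\log N$. Part (b) keeps the weight $\alpha_0$ and adds a
term that grows only polylogarithmically in $T$. Part (c) changes the weight and
needs no additional term.

\begin{remark}[Minimizing over all of $\Theta$]
One can also read the original statement as assuming that the minimizers over
the entire subspace $\Theta$ exist and lie in the ball. Under this reading the
bound $\Ot(B)$ holds for every $T$ with no factor $\log N$, but for a degenerate
reason. Since $\cD^{(0)}$ is empty, $\theta^{(1)}$ maximizes the convex function
$\theta\mapsto J^\star(r_\theta)$ over a subspace, so this function is constant
there. By \eqref{eq:taylor} below, the regret is then zero. The content of the
theorem therefore lies in restricted classes, as in \eqref{eq:vpo}.
\end{remark}

\begin{remark}[Nonlinear rewards]
Linearity is used only to bound $N$. Theorem~\ref{thm:main} holds, with the same
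proof, for any class of rewards that contains $r^\star$ and whose members satisfy
$\|r\|_\infty\le C$ and $\EE_{\pical}[r]=0$. In that case $N$ is defined using
the supremum norm.
\end{remark}

\section{Conclusion and Discussion}

The regret bound for online VPO follows from a pointwise comparison of two
distributions on pairs of responses. The geometry of the features matters only
through the number of reward models that must be distinguished.

One further strengthening remains open. Suppose that $\Theta_0$ is the whole
ball in $\Theta$ and that $\alpha=\alpha_0$. Corollary~\ref{cor:main}(b) gives
$\Ot(B)$ with no covering factor once $T\ge de^{6C/\beta}/(\kappa\beta^2)$.
Neither our proof nor the original one removes that factor for all shorter
horizons at this particular weight. Corollary~\ref{cor:main}(c) removes it for
every horizon by retuning the weight.

\appendix

\section{Analysis of online VPO}

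\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf_main}

For a function $f$ of a prompt and two responses, write
$\int f=\EE_{x\sim\rho}\sum_{y,y'}f(x,y,y')$. Each of the functions
\[
p_t=\pi^{(t)}(y|x)\,\pi^{(t)}(y'|x),\qquad
q_t=\pi^{(t)}(y|x)\,\pical(y'|x),\qquad
n_0=\piref(y|x)\,\pical(y'|x)
\]
has integral one. Let $n_t=n_0+p_1+\dots+p_t$, and let
\[
\Delta_\theta(x,y,y')=(r_\theta-r^\star)(x,y)-(r_\theta-r^\star)(x,y'),
\qquad \Delta_t=\Delta_{\theta^{(t)}},
\qquad \gamma=e^{-2C}/32 .
\]
Probability enters only through the following lemma, which is proved in
Appendix~\ref{sec:pf_lemma}.

\begin{lemma}\label{lem:lik}
With probability at least $1-\delta$, for all $1\le t\le T$ and all
$\theta\in\Theta_0$,
\[
\ell(r^\star,\cD^{(t-1)})-\ell(r_\theta,\cD^{(t-1)})
\le L-\gamma\int n_t\Delta_\theta^2 .
\]
\end{lemma}

We work on this event and write $g_t=J^\star(r^\star)-J(r^\star,\pi^{(t)})$.

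\paragraph{Step 1: completing the square.}
Both $r^{(t)}$ and $r^\star$ have mean zero under $\pical$, so
\[
J^\star(r^{(t)})-J(r^\star,\pi^{(t)})
=\EE_{\pi^{(t)}}[r^{(t)}-r^\star]=\int q_t\Delta_t .
\]
Comparing $\theta^{(t)}$ with $\theta^\star$ in \eqref{eq:vpo} and applying
Lemma~\ref{lem:lik} gives
$\alpha[J^\star(r^\star)-J^\star(r^{(t)})]\le L-\gamma\int n_t\Delta_t^2$. Add
$\alpha$ times the identity above to this inequality, and then maximize the
integrand over the real number $\Delta_t$:
\begin{equation}\label{eq:round}
\alpha g_t+\frac{\gamma}{2}\int n_t\Delta_t^2
\;\le\;L+\int\Big(\alpha q_t\Delta_t-\frac{\gamma}{2}n_t\Delta_t^2\Big)
\;\le\;L+\frac{\alpha^2}{2\gamma}\int\frac{q_t^2}{n_t}.
\end{equation}

\paragraph{Step 2: telescoping.}
By \eqref{eq:gibbs} and $\|r^{(t)}\|_\infty\le C$,
\begin{equation}\label{eq:key}
\frac{q_t^2}{p_t}
=\frac{\pi^{(t)}(y|x)}{\pi^{(t)}(y'|x)}\,\pical(y'|x)^2
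\le e^{2C/\beta}\,\frac{\piref(y|x)}{\piref(y'|x)}\,\pical(y'|x)^2
\le\kappa e^{2C/\beta}\,n_0 .
\end{equation}
In particular $q_t$ vanishes where $n_0$ does, so we may integrate over
$\{n_0>0\}$. On this set,
$p_t/n_t=1-n_{t-1}/n_t\le\log(n_t/n_{t-1})$. Therefore
\begin{equation}\label{eq:tele}
\sum_{t=1}^T\int\frac{q_t^2}{n_t}
\le\kappa e^{2C/\beta}\int n_0\sum_{t=1}^T\frac{p_t}{n_t}
\le\kappa e^{2C/\beta}\int n_0\log\frac{n_T}{n_0}
\le\kappa e^{2C/\beta}\log(1+T)=2\gamma W,
\end{equation}
where the last inequality is Jensen's, with $\int n_T=1+T$. Drop the second term
on the left of \eqref{eq:round}, divide by $\alpha$ and sum over $t$. This gives
\[
\Reg\le\alpha W+TL/\alpha .
\]
The original theorem, Corollary~\ref{cor:main}(a), is now proved, and so is
part~(c).

\paragraph{Step 3: replacing $T/\alpha$ by $M$.}
This refinement, which gives Corollary~\ref{cor:main}(b), uses the term just
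dropped. Fix $t$, and put $f=r^\star-r^{(t)}$ and $h(u)=J^\star(r^{(t)}+uf)$. Let
$\bar\pi_u$ be the optimal policy for $r^{(t)}+uf$. Differentiating
\eqref{eq:gibbs} gives $h'(u)=\EE_{\bar\pi_u}[f]$ and
$h''(u)=\beta^{-1}\EE_{x\sim\rho}\Var_{\bar\pi_u(\cdot|x)}(f)$. By Taylor's
theorem, for some $u\in[0,1]$,
\begin{equation}\label{eq:taylor}
g_t=h(1)-h(0)-h'(0)
=\frac{1}{2\beta}\,\EE_{x\sim\rho}\Var_{\bar\pi_u(\cdot|x)}(f).
\end{equation}
The rewards $r^{(t)}+uf$ and $r^{(s)}$ differ by at most $2C$, so
$\bar\pi_u\le e^{4C/\beta}\pi^{(s)}$ for every $s$. Since
$\Var(f)=\min_c\EE(f-c)^2$, it follows that
\[
g_t\le\frac{e^{4C/\beta}}{2\beta}\,\EE_{x\sim\rho}\Var_{\pi^{(s)}(\cdot|x)}(f)
=\frac{e^{4C/\beta}}{4\beta}\int p_s\Delta_t^2 .
\]
Summing over $s\le t$ gives $\frac{\gamma}{2}\int n_t\Delta_t^2\ge\mu tg_t$ with
$\mu=2\gamma\beta e^{-4C/\beta}$. The left side of \eqref{eq:round} is thus at
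least $(\alpha+\mu t)g_t$, and so
\[
g_t\le\frac{L}{\mu t}+\frac{\alpha}{2\gamma}\int\frac{q_t^2}{n_t}.
\]
By \eqref{eq:tele}, $\Reg\le\alpha W+L(1+\log T)/\mu=\alpha W+LM$. \qed

\subsection{Proof of Lemma~\ref{lem:lik}}\label{sec:pf_lemma}

Fix $\theta\in\Theta_0$. We have $|\Delta_\theta|\le4C$, and hence
$\gamma\Delta_\theta^2\le C^2e^{-2C}/2\le1/2$. Define
\[
F_t(\theta)=\ell(r^\star,\cD^{(t)})-\ell(r_\theta,\cD^{(t)})
+\gamma\sum_{s=1}^t\int p_s\Delta_\theta^2 .
\]
We first show that $e^{F_t(\theta)/2}$ is a supermartingale. Condition on the
past and on the triple $(x,y,y')$ drawn in round $t$. Let
$u=r^\star(x,y)-r^\star(x,y')$ and $v=r_\theta(x,y)-r_\theta(x,y')$, so that
$u,v\in[-2C,2C]$ and $v-u=\Delta_\theta$. On this interval the function
$A(w)=\log(1+e^w)$ satisfies
$A''(w)=(2+e^w+e^{-w})^{-1}\ge e^{-2C}/4=8\gamma$. The square root of the
likelihood ratio of $r_\theta$ to $r^\star$ on the new comparison therefore has
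conditional mean
\[
\sqrt{\sigma(u)\sigma(v)}+\sqrt{\sigma(-u)\sigma(-v)}
=\exp\Big(A\Big(\frac{u+v}{2}\Big)-\frac{A(u)+A(v)}{2}\Big)
\le e^{-\gamma\Delta_\theta^2}
\le1-\frac{\gamma}{2}\Delta_\theta^2 .
\]
Averaged over the triple, which has density $p_t$, this is at most
$\exp(-\frac{\gamma}{2}\int p_t\Delta_\theta^2)$. This proves the
supermartingale property.

Ville's inequality \citep{ville1939} states that a nonnegative supermartingale
started at $1$ ever exceeds $a>0$ with probability at most $1/a$. Apply it with
$a=N/\delta$ at each point of the net that defines $N$. With probability at
least $1-\delta$, we get $F_t\le2\log(N/\delta)$ on the net for all $t\le T$.

Moving $\theta$ to the nearest net point changes $\Delta_\theta$ by at most
$2/T$. The function $\log\sigma$ is $1$-Lipschitz, and $w\mapsto\gamma w^2$ is
$\frac12$-Lipschitz on $[-4C,4C]$, so $F_t$ changes by at most $3$. Hence
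$F_{t-1}(\theta)\le L-1$ for all $\theta\in\Theta_0$ and $1\le t\le T$. Adding
$\gamma\int(n_0+p_t)\Delta_\theta^2\le1$ completes the proof. \qed

\end{document}
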